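# The Value of Unlabeled Target Data for Conformal Prediction under Distribution Shift: Sharp Thresholds at √5 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much unlabeled target data can shrink valid prediction sets under a label-conditional $W_\infty$ shift of radius $\rho$. The benchmark is an oracle that knows the entire target input distribution, but must guard against radius $c\rho$ and attain $\varepsilon$ more coverage. For $c\ge3$, a label-free procedure has nominal coverage and matches the oracle's expected set size on every instance, using a number of target inputs independent of the dimension $d$ and the number of classes $K$. For $\sqrt5<c<3$, the best achievable size ratio is $(k(c)-1)/(4\varepsilon)$ up to a factor $1-32\varepsilon$, where $k(c)$ is an explicit integer staircase. It is approached with dimension-free samples, and $2^{d/3}$ samples do not improve it. For $c\le\sqrt5$, the ratio is of order $K$. The procedure is also minimax optimal: up to a vanishing change of level, its worst-case set size is that of an oracle that knows the labeled target distribution.

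## I. Introduction

Conformal prediction (CP) turns a classifier into prediction sets with marginal coverage, provided calibration and test data are exchangeable [2]. Reweighting repairs the guarantee under covariate or label shift [3], [4]. Neither model describes a change of sensor or appearance, which moves each input a bounded distance and keeps its label. Robust CP handles such shifts by protecting against every admissible perturbation [5], [6], without looking at the target.

Unlabeled target inputs are cheap, and several methods use them to adjust the sets [7], [8]. Siahkali, Verma and Gupta [1] analyze calibration on pseudo-labeled target inputs under a label-conditional Wasserstein bound. Their guarantee for hard pseudo-labels falls below the nominal level by the source loss plus a shift term. Their source-tuned variant raises coverage, but enlarges the sets and need not reach the nominal level. Existing impossibility results for label-free prediction sets concern unrestricted shift [9], [10].

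This leaves open the question behind these methods: under a bounded shift, how small can valid sets be made with unlabeled target data? With unlimited data, one can discard every target law whose input marginal is wrong, as Frogner et al. [11] do for robust classification. We ask how much of this ideal can be reached with fewer than exponentially many samples.

We measure the gap by the enlargement of the radius that compensates for it. Enlarged radii are used in transductive and tolerant robust learning [12], [13], and in Tramèr's factor-two reduction from detection to classification [14]. In those works the competitor must withstand all perturbations. Our competitor knows the target input distribution and faces only the perturbations that reproduce it. The exponential lower bound of Ben-David and Urner [15] concerns covariate shift with a sampled source. Ours hold when the source law is known.

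We make three contributions. First, we give a label-free procedure with finite-sample nominal coverage and minimax optimal expected set size. Second, we compare it with the unlimited-data oracle on every instance, through a geometric quantity $k(c)$ that we compute exactly. Finally, we prove matching lower bounds for all procedures. The resulting three regimes, stated in Corollary 1, are our main result.

## II. Background and Problem Formulation

*a) Prediction sets:* Inputs lie in $(\mathbb R^d,\|\cdot\|_2)$ and labels in $[K]$. A *predictor* is a Borel map $C:\mathbb R^d\to[0,1]^K$, where $C_y(x)$ is the probability of including label $y$ at $x$. Write $|v|=\sum_yv_y$. Under a law $Q$, the miscoverage and expected set size (ESS) are
$$\operatorname{err}_Q(C)=\mathbb E_Q[1-C_Y(X)],\qquad \operatorname{ESS}_Q(C)=\mathbb E_Q|C(X)|.$$
For $\lambda\ge0$ and $v\in[0,1]^K$, we also use the loss $\ell_\lambda(v,y)=1-v_y+\lambda|v|$.

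*b) Distribution shift measure:* Fix a source law $P$. Let $\mathcal Q_r$ be the set of laws of $(X',Y)$ such that $(X,Y)\sim P$ and $\|X-X'\|\le r$ almost surely. Equivalently, $Q_Y=P_Y$ and $W_\infty(P_{X|y},Q_{X|y})\le r$ for every class of positive mass. We use the shift model of [1], with a closed ball.

**Assumption 1.** The target law $Q$ belongs to $\mathcal Q_\rho$ for a given $\rho>0$.

*c) Problem considered:* Let $(X_i,Y_i)_{i\le n+1}$ be i.i.d. from $Q$. A *procedure* sees $X_1,\dots,X_{n+1}$ and outputs a possibly random set for $Y_{n+1}$. It may use any information about $P$, including $P$ itself. It is *valid* if its marginal coverage is at least $1-\alpha$ for every $Q\in\mathcal Q_\rho$. Its ESS is averaged over the target sample.

We use two benchmarks. The *labeled oracle* [18] knows $Q$. Its size and worst-case size are
$$V(Q;\beta)=\inf\{\operatorname{ESS}_Q(C):\operatorname{err}_Q(C)\le\beta\},\qquad V^*(\beta)=\sup_{Q\in\mathcal Q_\rho}V(Q;\beta).$$
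The *unlabeled oracle* at radius $r\ge\rho$ knows $P$ and $Q_X$. Its size is
$$U_r(Q_X;\beta)=\inf\big\{\operatorname{ESS}_Q(C):\ \operatorname{err}_{Q'}(C)\le\beta\ \text{ for all }Q'\in\mathcal Q_r\text{ with }Q'_X=Q_X\big\}.\tag{1}$$
Both infima range over all predictors, so they are not tied to a score or a classifier. Unlimited unlabeled data give size $U_\rho(Q_X;\alpha)$. We ask for which $\Gamma$ a valid procedure can satisfy
$$\operatorname{ESS}_Q\le\Gamma\,U_{c\rho}(Q_X;\alpha-\varepsilon)\qquad\text{for every }Q\in\mathcal Q_\rho.\tag{2}$$
If $Q_X$ is known, $\Gamma=1$ is possible for every $c\ge1$.

## III. Analytical Results

Proofs are deferred to the appendix.

### A. Size-Calibrated Prediction Sets

Hard pseudo-calibration keeps its ESS fixed under every shift, while its coverage drifts [1, Theorem 1]. Size is the quantity that unlabeled data can control, and we use it to certify coverage.

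Call a Borel function $g:\mathbb R^d\times[K]\to[0,2]$ a *$\lambda$-certificate* for $C$ if
$$\ell_\lambda(C(x'),y)\le g(x,y)\qquad\text{whenever }\|x-x'\|\le\rho.$$
Then $\operatorname{err}_Q(C)\le\mathbb E_Pg-\lambda\operatorname{ESS}_Q(C)$, and the right side involves no target label.

The bound $g\le2$ costs nothing. Emptying the set wherever $\lambda|C(x')|>1$ lowers the loss and makes it at most $2$. For example, if the score $s$ is $L_\gamma$-Lipschitz, the set $\{y:s(x,y)\le t\}$, truncated in this way, has the certificate
$$g(x,y)=\min\big\{2,\ \mathbb 1\{s(x,y)>t-L_\gamma\rho\}+\lambda\,\#\{y':s(x,y')\le t+L_\gamma\rho\}\big\}.$$

> **Algorithm 1: Size-Calibrated Prediction**
>
> **Require:** A design size $B>0$, an integer $J\ge2$, and $\lambda_j=j/(JB)$ for $0\le j\le J$. Fixed predictors $C^j$ with $\lambda_j$-certificates $g_j$, where $C^0\equiv\mathbf 1$, $g_0\equiv0$, $C^J\equiv\mathbf 0$, $g_J\equiv1$. An independent labeled source sample of size $m$, and target inputs $X_1,\dots,X_{n+1}$.
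>
> 1. Let $\hat G_j$ be the source sample mean of $g_j$, and let $\hat S_j=\frac1{n+1}\sum_i|C^j(X_i)|$.
> 2. Set $\delta=\sqrt{2\left(\frac1m+\frac1{n+1}\right)\log J}$. Find a probability vector $w$ minimizing $\sum_jw_j\hat S_j$ subject to $\sum_jw_j(\hat G_j-\lambda_j\hat S_j)\le\alpha-\delta$. Break ties lexicographically.
> 3. Return $C^j(X_{n+1})$ with probability $w_j$.

The program is feasible when $\delta\le\alpha$, by taking $w_0=1$. Denis and Hebiri [16] calibrate size on unlabeled data in the absence of shift. The passage from one weighted loss to two simultaneous guarantees follows the idea of Blackwell approachability [17].

Let $R(\lambda)$ be the infimum of $\mathbb E_Pg$ over all predictors and their $\lambda$-certificates. This training problem involves only the source. We say that the *training error* is at most $\eta$ if $\mathbb E_Pg_j\le R(\lambda_j)+\eta$ for $0<j<J$.

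**Theorem 1.** *Let Assumption 1 hold and let $\delta\le\alpha$.*

*(i) Algorithm 1 has marginal coverage at least $1-\alpha$, for any $P$, $B$ and predictors.*

*(ii) Suppose the training error is at most $\eta$. Let $\zeta\in(0,1)$ and*
$$\Delta=\delta+\frac1J+\eta+\sqrt{\frac{2\log(J/\zeta)}m}<\alpha .$$
*If $B\ge V^*(\alpha-\Delta)$, then with probability at least $1-\zeta$ over the source sample, the ESS is at most $B$ for every target.*

*(iii) Suppose $P$ is known and $\varepsilon_n:=\sqrt{\frac{2\log(n+1)}{n+1}}+\frac2{n+1}<\alpha$. Then there is a valid procedure whose ESS is at most $V^*(\alpha-\varepsilon_n)$ for every target.*

Every valid procedure has worst-case ESS at least $V^*(\alpha)$, even if it is told $Q$, because its output averaged over the calibration data is a predictor with miscoverage at most $\alpha$. In the worst case, therefore, $n$ unlabeled inputs are as good as the labeled target law, up to a change of level that depends on neither $d$ nor $K$.

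The target inputs are needed here. Appendix A gives instances where the bound in (iii) is at most $3$, while every valid source-only rule, including robust CP, has worst-case ESS $\Omega(\sqrt K)$.

### B. Comparison with the Unlabeled Oracle

A worst-case guarantee could be poor on a favorable target. The following quantity controls the loss. A *$c$-chain* of length $k$ is a sequence of pairs $(x_i,x_i')_{i\le k}$ in a Euclidean space such that
$$\|x_i\|\le1,\qquad\|x_i'-x_i\|\le1,\qquad\|x_i'-x_j\|>c\quad\text{for }i<j.$$
The points $x_i$ could all have been moved to the origin. If they are moved to the points $x_i'$ instead, an oracle with radius $c$ identifies them one after another. Let $k(c)$ be the supremum of the lengths of $c$-chains, over all dimensions.

**Lemma 1.** *We have $k(c)=1$ for $c\ge3$ and $k(c)=\infty$ for $1\le c\le\sqrt5$. For $\sqrt5<c<3$, put $b(r)=\sqrt{c^2-r^2}-1$ and iterate*
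$$r_1=0,\qquad r_{j+1}=\frac{r_j^2+b(r_j)^2}{2b(r_j)}\tag{3}$$
*while $r_j<1$. Then $k(c)$ is the last index $j$ with $r_j<1$, and*
$$\frac4{c^2-5}\le k(c)\le1+\frac{25}{c^2-5}.$$

This lemma plays the role that the Johnson bound plays in list decoding.

**Theorem 2.** *Let Assumption 1 hold, let $c>\sqrt5$ and $k=k(c)$, and let $\beta\ge0$.*

*(i) If $\varepsilon>0$ and $\beta+\varepsilon<1$, then*
$$V^*(\beta+\varepsilon)\le\max\Big\{k,\ \frac{k-1}{4\varepsilon}\Big\}\,U_{c\rho}(Q_X;\beta).$$

*(ii) Suppose a predictor with $|C(x)|\le L$ for all $x$ is feasible for $U_{c\rho}(Q_X;\beta)$. Then for every $\eta>0$ there is a single universally measurable predictor $D$ with $|D(x)|\le kL$ for all $x$ and miscoverage at most $\beta+\eta$ under every law in $\mathcal Q_\rho$. The factor $k$ cannot be lowered.*

The left side of (i) refers to the hardest target in the ball. The right side may be evaluated at any target, including the easiest. For $c=3$ the factor is $1$.

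Part (ii) with $c=3$ and $L=1$ is a statement about ordinary unsupervised domain adaptation. Any error bound that can be guaranteed at radius $3\rho$ from full knowledge of $Q_X$ can be guaranteed at radius $\rho$, to arbitrary precision, by a classifier that does not adapt.

### C. Lower Bounds and the Three Regimes

**Theorem 3.** *In each of the following cases there is a finitely supported source $P$, lying in a ball whose radius does not depend on $d$, such that every valid procedure has a target $Q\in\mathcal Q_\rho$ with the stated properties. Write $\xi=K(n+1)^22^{-d}$.*

*(i) Let $1\le c<3$, $0<\varepsilon<\alpha$ and $\alpha+32\varepsilon\le1$. Let $k,M$ be integers with $2\le k\le k(c)$ and $M\ge1$. Let $d\ge k$ and*
$$K=1+(k-1)M+\Big\lceil\frac{(\alpha-\varepsilon)(k-1)M}{2\varepsilon}\Big\rceil .$$
*Then*
$$U_{c\rho}(Q_X;\alpha-\varepsilon)\le1+2\varepsilon M,\qquad\operatorname{ESS}_Q\ge(1-32\varepsilon)\frac{(k-1)M}2-\xi.$$

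*(ii) Let $1\le c<\sqrt3$, $\eta>0$ and $d\ge K\ge2$. Then*
$$U_{c\rho}(Q_X;0)\le1,\qquad\operatorname{ESS}_Q\ge(1-\alpha-\eta)K-\xi.$$

In (ii) the shift translates each cluster of the source, and the oracle classifies without error. Yet a valid procedure can barely improve on returning all labels with probability $1-\alpha$.

Let $\Gamma^*(c,\varepsilon)$ be the infimum of all $\Gamma$ with the following property: for every $K$, all sufficiently large $d$ and every $P$, some valid procedure with $n=\lfloor2^{d/3}\rfloor$ satisfies (2).

**Corollary 1.** *Let $0<\varepsilon<\alpha$ and $\alpha+32\varepsilon\le1$.*

*(i) If $c\ge3$, then $\Gamma^*(c,\varepsilon)\le1$. In fact (2) holds with $\Gamma=1$ and $n=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

*(ii) If $\sqrt5<c<3$, then*
$$(1-32\varepsilon)\,\frac{k(c)-1}{4\varepsilon}\ \le\ \Gamma^*(c,\varepsilon)\ \le\ \frac{k(c)-1}{4\varepsilon}.$$
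*For all $d$ and $K$, (2) holds with $\Gamma=\frac{k(c)-1}{4(\varepsilon-\varepsilon_n)}$ whenever $\varepsilon_n<\varepsilon$.*

*(iii) If $1\le c\le\sqrt5$, then $\Gamma^*(c,\varepsilon)=\infty$. With $K$ classes the ratio is $\Theta(K)$, with constants depending only on $\alpha$ and $\varepsilon$.*

## IV. Numerical Illustration

Recursion (3) locates the steps of $k(c)$. The first is at $3$. The second is at the real root $2.679\ldots$ (rounded) of $c^3+c^2-5c-13$, and the third is near $2.552$. The steps accumulate at $\sqrt5\approx2.236$. Table I evaluates Corollary 1. Its entries are values of the bounds, not measurements.

**Table I.** Best size ratio at $1-\alpha=0.8$ and $\varepsilon=0.001$.

| Radius factor | $k(c)$ | $\Gamma^*(c,\varepsilon)$ |
|---|---|---|
| $c\ge3$ | 1 | at most 1 |
| $2.68\le c<3$ | 2 | 242 to 250 |
| $2.56\le c\le2.67$ | 3 | 484 to 500 |
| $1\le c\le\sqrt5$ | $\infty$ | unbounded |

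## V. Conclusion

Under a bounded label-conditional shift, a dimension-free number of unlabeled target inputs gives nominal coverage with minimax optimal set size. Further inputs are worth at most a factor of three in the radius, up to a small change of level. Below that factor, the worst-case ratio to the unlimited-data oracle follows an explicit staircase, and it becomes unbounded at $\sqrt5$.

These results concern target samples. The radius must be supplied, and the size guarantees require solving a robust training problem on the source, whose statistical and computational cost we have not bounded. Coverage does not depend on solving it well. In the middle regime, our bounds match in their leading constant as $\varepsilon\to0$ but not exactly at fixed $\varepsilon$.

## Appendix

By scaling, we take $\rho=1$ throughout. The vectors $e_i$ are orthonormal.

### A. Proof of Theorem 1

*Part (i).* Couple each target pair, independently, with a point $X_i^\circ$ such that $(X_i^\circ,Y_i)\sim P$ and $\|X_i^\circ-X_i\|\le1$. Let $\tilde G_j=\frac1{n+1}\sum_ig_j(X_i^\circ,Y_i)$. Since $w$ is symmetric in the target inputs, the miscoverage equals
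$$\mathbb E\sum_j\frac{w_j}{n+1}\sum_i\big(1-C^j_{Y_i}(X_i)\big)\le\mathbb E\sum_jw_j(\tilde G_j-\lambda_j\hat S_j)\le\alpha-\delta+\mathbb E\max_j(\tilde G_j-\hat G_j).$$
By Hoeffding's lemma, each difference is centered and sub-Gaussian with variance proxy $\frac1m+\frac1{n+1}$. The differences for $j=0$ and $j=J$ are both zero, so the maximum involves $J$ variables. Its mean is therefore at most $\delta$.

*Part (ii).* We first show that for all $\lambda>0$ and $\beta\ge0$,
$$R(\lambda)\le\beta+\lambda V^*(\beta).\tag{4}$$
The couplings that define $\mathcal Q_1$ form a convex, tight and weakly closed set. Hence $\mathcal Q_1$ is convex and weakly compact. On continuous predictors, with the uniform norm, $(C,Q)\mapsto\mathbb E_Q\ell_\lambda(C(X),Y)$ is affine and continuous in each argument. Sion's minimax theorem [19] gives
$$\inf_{C\text{ continuous}}\ \sup_{Q\in\mathcal Q_1}\mathbb E_Q\ell_\lambda=\sup_{Q\in\mathcal Q_1}\ \inf_{C\text{ continuous}}\mathbb E_Q\ell_\lambda\le\beta+\lambda V^*(\beta).$$
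The inequality holds because continuous predictors are $L^1(Q_X)$-dense among predictors.

For continuous $C$, let $g(x,y)=\max_{\|u\|\le1}\ell_\lambda(C(x+u),y)$. Choosing the best of the first $N$ terms of a dense sequence of displacements, and letting $N\to\infty$, shows that $\mathbb E_Pg=\sup_Q\mathbb E_Q\ell_\lambda$. After the truncation of Section III-A, $\min\{g,2\}$ is a certificate. This proves (4).

Apply (4) with $\beta=\alpha-\Delta$, then Hoeffding's inequality and a union bound. With probability at least $1-\zeta$,
$$\hat G_j\le\alpha-\delta-1/J+\lambda_jB\qquad\text{for all }j,$$
the cases $j=0,J$ being immediate. We claim that on this event the linear program has value at most $B$.

This is clear if $B\ge K$. Otherwise $\hat S_0=K>B$ and $\hat S_J=0$, so $\hat S_j>B\ge\hat S_{j+1}$ for some $j$. Choose $w$ supported on $\{j,j+1\}$ with $\sum_iw_i\hat S_i=B$. Then
$$\sum_iw_i\lambda_i(B-\hat S_i)=w_{j+1}(\lambda_{j+1}-\lambda_j)(B-\hat S_{j+1})\le1/J,$$
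so $w$ is feasible and the claim follows. By symmetry, the ESS given the source sample is the expected value of the program, and so is at most $B$.

*Part (iii).* Replace $\hat G_j$ by $\mathbb E_Pg_j$, which removes all terms involving $m$ from the arguments above. Take $J=n+1$, $\eta=1/(n+1)$ and $B=V^*(\alpha-\varepsilon_n)$. ∎

*Target inputs are necessary.* Fix $\alpha<1/2$ and an integer $M>1/\alpha$, and put $\beta=\alpha-1/(2M)$. For each $t\le M^2$, place mass $\beta/M^2$ with label $t$ at $e_t$. Spread mass $1/M$ uniformly over the points $3e_t$ and over $M$ further labels. Put the remaining mass at a distant point with its own label. Thus $K=M^2+M+1$.

The first two groups can meet only at the points $2e_t$. Given $Q\in\mathcal Q_1$, let $u$ be the mass of the first group at these points, and always cover the distant label. If $u\ge1/M$, output $\{t\}$ at $2e_t$. Otherwise output the $M$ further labels on the unit balls around the points $3e_t$. In both cases the miscoverage is at most $\beta$ and the ESS is at most $3$. So $V^*(\alpha-\varepsilon_n)\le3$ once $\varepsilon_n\le1/(2M)$.

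Now let a fixed predictor $C$ be valid, and let $\bar s$ be the average of $|C(2e_t)|$. Moving the first group to $0$ and the second to the points $2e_t$ forces $(|C(0)|+\bar s)/M^2\ge1/(2M)$. Moving the first group either to $0$ or to the points $2e_t$ then gives ESS at least $\beta M/4$.

### B. Proof of Lemma 1

In any chain $\|x_1'-x_2\|\le3$, so $k(c)=1$ for $c\ge3$.

Let $x_1,\dots,x_k$ be the vertices of a regular simplex on the unit sphere, centered at the origin, and let $x_i'=2x_i$. Then $\|x_i'-x_j\|^2=5+4/(k-1)$ for $i\ne j$. This gives $k(c)=\infty$ for $c\le\sqrt5$, and $k(c)\ge4/(c^2-5)$ for $\sqrt5<c<3$. We now assume the latter range, in which $1<b(r)<2$ on $[0,1]$.

*Upper bound.* Take a chain of length $k$. We show by induction on $j\le k$ that $r_j<1$, and that some distribution on the last $j$ of the points $x_i$ has variance $r_j^2$. Here variance means $\mathbb E\|X-\mathbb EX\|^2$. The case $j=1$ is trivial.

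Let such a distribution have mean $o$. Write $r=r_j$ and $b=b(r)$, and let $(x,x')$ be the preceding pair of the chain. Averaging the chain inequalities gives $c^2<r^2+\|x'-o\|^2$, so $\|x-o\|>b$. Mix in $x$ with weight $p=(b^2-r^2)/(2b^2)\in(0,1/2]$. The new variance is
$$(1-p)r^2+p(1-p)\|x-o\|^2>(1-p)(r^2+pb^2)=r_{j+1}^2 .$$
A distribution on the unit ball has variance at most $1$, so $r_{j+1}<1$. Moving the weights continuously toward a point mass makes the variance exactly $r_{j+1}^2$.

*Construction.* Suppose $r_1,\dots,r_k<1$. Put $x_k=o_k=0$. For $i=k-1,\dots,1$, with $r=r_{k-i}$ and $b=b(r)$, put
$$x_i=o_{i+1}+b\,e_i,\qquad o_i=o_{i+1}+\frac{b^2-r^2}{2b}\,e_i .$$
By induction and (3), $\|x_j-o_i\|=r_{k-i+1}$ for all $j\ge i$. In particular, all the $x_j$ lie within distance $1$ of $z:=o_1$.

Define the rays $x_i(h)=x_i+he_i$ for $i<k$ and $h\ge0$, and set $x_k(h)=x_k$. We claim that
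$$\|x_i(h)-x_j(h')\|\ge c\qquad\text{for }i<j,\ h\ge1,\ h'\ge0.\tag{5}$$
The vector $x_j(h')-o_{i+1}$ is orthogonal to $e_i$. Its norm is at least $\|x_j-o_{i+1}\|=r_{k-i}$, because for $j<k$ we have $\langle x_j-o_{i+1},e_j\rangle=\langle x_j-o_j,e_j\rangle>0$. The squared distance in (5) is therefore at least $(b(r_{k-i})+1)^2+r_{k-i}^2=c^2$.

By continuity, $r_1,\dots,r_k$ stay below $1$ when $c$ is replaced by a slightly larger $c'$. The construction for $c'$, with $x_i'=x_i(1)$ and origin $z$, is a $c$-chain of length $k$.

*Number of steps.* Put $\kappa=c^2-5$ and $v_j=\kappa+4(1-r_j)$. For $r=r_j<1$,
$$b(r)-r=\frac{\kappa+2(1-r)(2+r)}{\sqrt{c^2-r^2}+1+r}\ge\frac{v_j}5,\qquad r_{j+1}-r_j=\frac{(b(r)-r)^2}{2b(r)}\ge\frac{v_j^2}{100}.$$
Hence $v_{j+1}\le v_j-v_j^2/25$. While $r_{j+1}<1$, we have $v_{j+1}>\kappa$ and so $1/v_{j+1}\ge1/v_j+1/25$. Thus $r_j<1$ implies $(j-1)/25\le1/\kappa$. ∎

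### C. Proof of Theorem 2

Let $C$ be feasible for $U_c(Q_X;\beta)$, and let $S=\operatorname{ESS}_Q(C)$. Fix $\eta>0$.

*Step 1: dual potentials.* Consider transporting $P$ to $Q_X$, where moving $(x,y)$ to $x'$ costs $C_y(x')$ if $\|x-x'\|\le c$ and $+\infty$ otherwise. Every plan of finite cost defines a law $Q'$ admissible in (1). The optimal cost is therefore at least $1-\beta$.

There is a finer Polish topology on the $x'$ space, with the same Borel sets, in which $C$ is continuous [20, Theorem 13.11]. The cost is then nonnegative and lower semicontinuous. For such costs, the optimal value is the supremum of the Kantorovich dual over bounded continuous potentials [21, Theorem 5.10]. After changing signs and adding a constant, we obtain bounded Borel functions $\varphi,\psi$ with
$$1-C_y(x')\le\varphi(x,y)+\psi(x')\ \text{ whenever }\|x-x'\|\le c,\qquad\mathbb E_P\varphi+\mathbb E_{Q_X}\psi\le\beta+\eta.\tag{6}$$

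*Step 2: at most $k$ candidates at each point.* Fix $\nu\ge0$ and put $H=\psi+\nu|C|$. Given $z\in\mathbb R^d$, we choose pairs $(x_i,x_i')$ greedily, as in the clustering step of linear-programming rounding for facility location [22]. At step $i$, call $(x,x')$ admissible if
$$\|x-z\|\le1,\qquad\|x'-x\|\le1,\qquad\|x-x_l'\|>c\quad\text{for all }l<i.$$
Choose an admissible pair whose value $H(x')$ is within $\eta$ of the infimum, and stop when none is admissible. The chosen pairs form a $c$-chain with origin $z$, so there are between $1$ and $k$ of them. Put $v^i(z)=C(x_i')$.

Each step minimizes a bounded Borel function over a section of a Borel set. Such problems have universally measurable $\eta$-optimal selectors, and universal measurability is preserved by composition [23, Propositions 7.50 and 7.44]. So the $v^i$ can be taken universally measurable. Under any fixed law they agree almost surely with Borel maps.

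Suppose $\|x-z\|\le1$ and $\|x'-x\|\le1$. Since the process stopped, there is a first $i$ with $\|x-x_i'\|\le c$. The pair $(x,x')$ was admissible at step $i$, so $H(x_i')\le H(x')+\eta$. By (6), for every $y$,
$$\ell_\nu(v^i(z),y)\le\varphi(x,y)+H(x_i')\le\varphi(x,y)+H(x')+\eta .$$

Now take any $\tilde Q\in\mathcal Q_1$. Glue its coupling with that of $Q$ along $(X,Y)\sim P$. This gives $(Z,Y)\sim\tilde Q$ and $X'\sim Q_X$, with both $Z$ and $X'$ within distance $1$ of $X$. Taking expectations,
$$\mathbb E_{\tilde Q}\min_i\ell_\nu(v^i(Z),Y)\le\beta+\nu S+2\eta.\tag{7}$$

*Step 3: part (ii).* Take $\nu=0$, and let $D(z)$ be the coordinatewise maximum of the $v^i(z)$. Then $|D|\le kL$, and (7) bounds its miscoverage by $\beta+2\eta$ under every $\tilde Q$. Since $\eta$ is arbitrary, this proves the bound.

For sharpness, put $k$ equally likely classes at the points $x_i$ of a chain, and move class $i$ to $x_i'$. The $x_i'$ are distinct. At radius $c$, only class $1$ can fill $x_1'$, then only class $2$ can fill $x_2'$, and so on. Singletons are thus feasible with $\beta=0$. If instead all classes move to the origin, miscoverage $\eta$ requires $|D(0)|\ge k(1-\eta)$.

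*Step 4: merging the candidates.* Let $\Gamma=\max\{k,(k-1)/(4\varepsilon)\}$, $\lambda>0$ and $\nu=\Gamma\lambda$. We construct $D=D(z)$ such that
$$\ell_\lambda(D,y)\le\min_i\ell_\nu(v^i,y)+\varepsilon\qquad\text{for all }y.\tag{8}$$
Let $t_i=\nu|v^i|$ and $\tau=\min_it_i$. If $\tau\ge1$, then $D=\mathbf 0$ works. Otherwise put
$$u_i=\max\{0,\,1+\tau-t_i\}\in[0,1],\qquad D_y=\max_iu_iv^i_y .$$
For every $i$,
$$1-D_y\le(1-v_y^i)+(1-u_i)\le\ell_\nu(v^i,y)-\tau .$$
We have $u_it_i=\tau$ at a minimizing index, and $u_it_i\le(1+\tau)^2/4\le(1+3\tau)/4$ at every other index. Therefore
$$\lambda|D|\le\frac1\Gamma\sum_iu_it_i\le\frac1\Gamma\Big(\frac{k-1}4+k\tau\Big)\le\varepsilon+\tau .$$
Adding the last two displays gives (8).

*Step 5: part (i).* Fix $\tilde Q\in\mathcal Q_1$, with conditional label probabilities $q_y(z)$. Let $\lambda$ be the $(\beta+\varepsilon)$-quantile of $q_Y(Z)$. It is positive because $q_Y(Z)>0$ almost surely. Include the labels with $q_y>\lambda$, exclude those with $q_y<\lambda$, and randomize ties so that the miscoverage is exactly $\beta+\varepsilon$.

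This predictor minimizes the conditional expectation of $\ell_\lambda$ at every $z$. By (7) and (8),
$$\beta+\varepsilon+\lambda V(\tilde Q;\beta+\varepsilon)\le\mathbb E_{\tilde Q}\ell_\lambda(D(Z),Y)\le\beta+\varepsilon+\lambda\Gamma S+2\eta .$$
As $\lambda$ does not depend on $\eta$, we get $V(\tilde Q;\beta+\varepsilon)\le\Gamma S$. Take the supremum over $\tilde Q$ and the infimum over $C$. ∎

### D. A Replication Lemma

The next lemma uses a standard collision argument, as in [15].

**Lemma 2.** *Let $1\le c<3$. Let $P^0$ be a source with targets $Q^1,\dots,Q^T,Q^{\mathrm b}$ in its radius-$1$ ball, all finitely supported in a Euclidean ball of radius $R_0\ge3$. Suppose that*
$$Q^{\mathrm b}_X=\frac1T\sum_tQ^t_X,\qquad U_c(Q^t_X;\beta)\le u\quad\text{for all }t.$$
*Then there is a finitely supported source $P$, in a ball of radius $7R_0$, such that every valid procedure has a target $Q\in\mathcal Q_1$ with*
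$$U_c(Q_X;\beta)\le u,\qquad\operatorname{ESS}_Q\ge V(Q^{\mathrm b};\alpha)-\xi .$$

*Proof.* By comparison of volumes, a maximal $3R_0$-separated subset of a ball of radius $6R_0$ has at least $N=2^d$ points. Let $P$ be the uniform mixture of $N$ translates of $P^0$ centered at such points. For $\theta\in[T]^N$, let $Q^\theta$ use $Q^{\theta_l}$ on copy $l$. Let $\bar Q$ use $Q^{\mathrm b}$ on every copy.

Distinct copies are more than $c$ apart, so no coupling of radius $c$ moves mass between them. Using a feasible predictor on each copy gives $U_c(Q^\theta_X;\beta)\le u$. Under $\bar Q$, a valid procedure has ESS at least $V(Q^{\mathrm b};\alpha)$, as one sees by averaging its output over the calibration data and the copies.

Draw $\theta$ uniformly. Given that the $n+1$ inputs fall in distinct copies, they have the same joint law under the random $Q^\theta$ as under $\bar Q$. In both models, this event fails with the same probability, which is at most $(n+1)^2/N$. Sets have size at most $K$, so the average ESS over $\theta$ is at least $V(Q^{\mathrm b};\alpha)-\xi$. Some $\theta$ is at least as large as the average. ∎

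### E. Proof of Theorem 3

*Part (i).* We build two targets in which rare labels are identifiable, because a relay of mass that could displace them is cut. The cut is at a different place in each target, so the relay is intact in their average.

*The source.* Put $\beta=\alpha-\varepsilon$ and $a=2\varepsilon/(k-1)$. By Lemma 1 and continuity of (3), there is a $c'$ with $\max\{c,\sqrt5\}<c'<3$ and $k(c')\ge k$. Take $z$ and the rays $x_i(h)$ of Appendix B for $c'$. The distances in (5) are then greater than $c$. Let $e_0$ be one more orthonormal direction.

For each $i<k$, define a path of ten points as follows.

- Let $p_1=x_i(8)$, $p_2=p_1+2e_0$ and $p_3=p_1+4e_0$.
- Let $p_3,\dots,p_8$ be equally spaced, with $p_8=x_k+4e_0$.
- Let $p_9=x_k+2e_0$ and $p_{10}=x_k$.

Consecutive points are at most $2$ apart, since $\|x_i(8)-x_k\|\le10$. Let $t_0=x_i(7)$, $t_{10}=z$ and $t_l=(p_l+p_{l+1})/2$ for $1\le l\le9$.

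The table defines $P^0$ and the destination of each mass under three targets. All rows but the last are repeated for each $i<k$. The total mass is $16a(k-1)+1-32\varepsilon=1$.

| Source point | Mass | $Q^1$ | $Q^2$ | $Q^{\mathrm b}$ |
|---|---|---|---|---|
| $x_i(0)$ | $a$ | $x_i(1)$ | $x_i(1)$ | $z$ |
| $x_i(2)$ | $a$ | $x_i(3)$ | $x_i(3)$ | $x_i(1)$ |
| $x_i(4)$ | $2a$ | $x_i(3)$ | $x_i(5)$ | $x_i(3)$ |
| $x_i(6)$ | $2a$ | $x_i(7)$ | $x_i(5)$ | $x_i(5)$ |
| $p_l$, $1\le l\le10$ | $a$ each | $t_l$ | $t_l$ | $t_{l-1}$ |
| $x_k$ | $1-32\varepsilon$ | $z$ | $z$ | $z$ |

The mass at $x_i(0)$ is split equally among $M$ *rare* labels specific to $i$. In the last row, mass $\beta$ is split equally among $\lceil\beta M/a\rceil$ *noise* labels. All remaining mass carries one *common* label. This accounts for all $K$ labels.

Every displacement is at most $1$, and all points are within distance $10$ of $z$. For each $i$, both $Q^{\mathrm b}$ and $(Q^1+Q^2)/2$ put masses $a,2a,2a$ at $x_i(1),x_i(3),x_i(5)$, and mass $a$ at each of $t_0,\dots,t_{10}$. Hence $Q_X^{\mathrm b}=(Q_X^1+Q_X^2)/2$.

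*The target $Q^{\mathrm b}$ needs large sets.* The rare and noise labels have total mass $\beta+2\varepsilon$ at $z$, and each has mass at most $a/M$. Miscoverage at most $\beta+\varepsilon$ forces $|C(z)|\ge\varepsilon M/a=(k-1)M/2$. Since $z$ has mass at least $1-32\varepsilon$,
$$V(Q^{\mathrm b};\alpha)\ge(1-32\varepsilon)(k-1)M/2 .$$

*The targets $Q^1,Q^2$ allow small sets.* Split the source into the ordered blocks
$$A_1,\ N_1,\ A_2,\ N_2,\ \dots,\ A_{k-1},\ N_{k-1},\ \text{the rest}.$$
Here $N_i=\{x_i(0)\}$, with destination $x_i(1)$. For $Q^1$, let $A_i=\{x_i(2),x_i(4)\}$, with destination $x_i(3)$. For $Q^2$, let $A_i=\{x_i(2),x_i(4),x_i(6)\}$, with destinations $x_i(3)$ and $x_i(5)$.

We claim that each destination of $A_i$ or $N_i$ is more than $c$ from every source point in a later block. This is clear for source points with $e_0$-coordinate $4$. For the others, deleting that coordinate does not increase the distance, and leaves either $x_k$ or a point on a ray. There are three cases.

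- For $x_k$ and rays $j>i$, apply (5).
- On a ray $j<i$, later source points have $h\ge6$. Apply (5) with the indices exchanged.
- On ray $i$, later source points have $h=8$, or $h=6$ (only for $Q^1$), or $h=0$ (only when the block is $A_i$). Each is at least $3$ from the destinations in question.

Since $c\ge1$, the claim also shows that different blocks have disjoint destinations.

Now take any coupling of radius $c$ between $P^0$ and $Q^t_X$. The destinations of the first block can receive mass only from that block, and they have the same total mass, so they exhaust it. By induction, every block is sent onto its own destinations. In particular, the rare labels of index $i$ are sent to $x_i(1)$, which has mass $a$.

Output the common label everywhere, and add the $M$ rare labels of index $i$ at $x_i(1)$. Only the noise labels are missed, so
$$U_c(Q_X^t;\beta)\le1+(k-1)aM=1+2\varepsilon M .$$
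Lemma 2 completes the proof of (i).

*Part (ii).* Let $X$ be uniform on
$$\Big\{u\in\mathbb Z^K:\ \textstyle\sum_iu_i=0,\ \ |u_i|\le L\text{ for }i<K\Big\},$$
with label $Y=\sum_i iX_i \bmod K$. For $t\in[K]$, let $Q^t$ be the law of $(X+e_t,Y)$. Let $Q^{\mathrm b}$ be the average of these laws.

The difference between a target point and a source point is an integer vector with coordinate sum $1$. Such a vector is either some $e_j$ or has norm at least $\sqrt3$. A coupling of radius $c<\sqrt3$ with $Q_X^t$ therefore has displacements in $\{e_1,\dots,e_K\}$. The marginals force the mean displacement to be $e_t$, so the displacement is $e_t$ almost surely. Hence $U_c(Q_X^t;0)\le1$.

Under $Q^{\mathrm b}$, if all $K$ points $z-e_j$ belong to the source, then the label at $z$ is uniform. Such points $z$ have mass at least $\big(\frac{2L-1}{2L+1}\big)^{K-1}$, which exceeds $1-\eta$ for large $L$. Every predictor then has coverage at most $\eta+\operatorname{ESS}/K$. So $V(Q^{\mathrm b};\alpha)\ge(1-\alpha-\eta)K$, and Lemma 2 applies. ∎

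### F. Proof of Corollary 1

Suppose $c>\sqrt5$ and $\varepsilon_n<\varepsilon$. Combine Theorem 1(iii) with Theorem 2(i), using $\beta=\alpha-\varepsilon$ and slack $\varepsilon-\varepsilon_n$. This gives (2) with
$$\Gamma=\max\Big\{k(c),\ \frac{k(c)-1}{4(\varepsilon-\varepsilon_n)}\Big\}.$$
For $c\ge3$ this equals $1$. For $c<3$ we have $k(c)\ge2$ and $\varepsilon<1/32$, so the second term is the larger. Since $\varepsilon_n\to0$, the upper bounds in (i) and (ii) follow.

For $n=\lfloor2^{d/3}\rfloor$ and fixed $K$, we have $\xi\to0$ as $d\to\infty$. Theorem 3(i) thus gives, for all integers $2\le k\le k(c)$ and $M\ge1$,
$$\Gamma^*(c,\varepsilon)\ge(1-32\varepsilon)\frac{(k-1)M}{2(1+2\varepsilon M)} .$$
Taking $k=k(c)$ and $M\to\infty$ proves the lower bound in (ii).

If $c\le\sqrt5$, every $k\ge2$ is allowed. With $M=1$ the construction uses $O(k)$ labels and forces a ratio $\Omega(k)$. Adding unused labels extends this to every large $K$. Conversely, the full label set has size $K$, and $U_c(Q_X;\alpha-\varepsilon)\ge1-\alpha$. The ratio is therefore $\Theta(K)$, which proves (iii). ∎
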